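\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Md}{\mathcal{M}_d(\C)}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Converse limit laws for renormalized matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(A_k)$ be complex matrices whose norms are bounded in mean. Emme and Hubert proved that if their means $M_n$ converge, then so does $(I_d+\frac1nA_0)\cdots(I_d+\frac1nA_{n-1})$. We study the converse, under the same bound. For sequences in a real matrix Lie algebra $\g$, convergence of the product always forces that of $\exp(M_n)$ if and only if the associated connected group has polynomial growth. It always forces that of $M_n$ if and only if $\g$ is nilpotent. We also determine, through the zeros of the incomplete gamma function, the complex matrices near which the converse holds locally. Finally, the renormalized walk on two horocycles converges in $SL_2(\R)$, for a given nonzero real speed, if and only if its digits have frequencies.
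\end{abstract}

\section{Introduction}

Given a sequence $(A_k)_{k\in\N}$ in $\Md$, equipped with the operator norm, put
$$
\Pi_n(t)=\Big(I_d+\frac tnA_0\Big)\cdots\Big(I_d+\frac tnA_{n-1}\Big),\qquad
M_n=\frac1n\sum_{k=0}^{n-1}A_k,\qquad
\alpha=\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\|A_k\|.
$$
Call the sequence \emph{bounded in mean} if $\alpha<\infty$. For such sequences, Emme and Hubert \cite{EH} showed that $M_n\to A$ implies $\Pi_n(t)\to\exp(tA)$ for all $t\in\C$. Later work gives concentration inequalities for independent factors \cite{HW,HNTW} and limit theorems for randomly ordered ones \cite{AP,AN}. In the opposite direction, if $\Pi_n(t)$ converges on a set of parameters with an accumulation point, then $M_n=\Pi_n'(0)$ converges by Vitali's theorem. For canonical systems, the equivalence between convergence of the means and locally uniform convergence in $t$ is part of a theorem of Eichinger, Luki\'c and Simanek \cite[Theorem 1.8]{ELS}. We ask what happens when \emph{only one value of $t$} is available: if the product converges, must the means converge? In summability theory such a statement is called Mercerian. The classical results \cite{Mercer,Pitt} concern linear averages, and \cite{NM} treats nonlinear expressions in a function and its Ces\`aro average. To our knowledge the question has not been considered for ordered products.

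The answer depends on the Lie algebra containing the sequence. A real Lie algebra $\g$ is of \emph{type R} if, for every $X\in\g$, the eigenvalues of $\ad X:\g\to\g$ lie in $i\R$. By Guivarc'h \cite{Gu} and Jenkins \cite{Je}, a connected Lie group has polynomial volume growth exactly when its Lie algebra is of type R. Examples are nilpotent groups, unitary groups and groups of Euclidean motions. We say that the means \emph{vary slowly} if $\max_{n\le m\le2n}\|M_m-M_n\|\to0$.

\begin{theorem}\label{t.main}
Let $\g$ be a real Lie subalgebra of $\Md$, and consider sequences in $\g$ that are bounded in mean.
\begin{enumerate}
\item Suppose that $\g$ is of type R. Then $\Pi_n(1)$ converges if and only if the means vary slowly and $\exp(M_n)$ converges. In that case
$$
\forall t\in\C,\qquad \Pi_n(t)-\exp(tM_n)\longrightarrow0.
$$
If moreover the eigenspaces of $\lim\Pi_n(1)$ are one-dimensional, then $M_n$ converges.
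\item If $\g$ is not of type R, there is a bounded sequence in $\g$ for which $\Pi_n(1)$ converges and $\exp(M_n)$ diverges.
\item Convergence of $\Pi_n(1)$ implies that of $M_n$, for all the sequences considered, if and only if $\g$ is nilpotent.
\end{enumerate}
\end{theorem}

For $d\ge2$ the converse therefore fails in $\Md$. Our second theorem locates the local failures. Set
$$
F(\lambda,\tau)=\int_0^1e^{\lambda u}u^{i\tau}\,du\qquad(\lambda\in\C,\ \tau\in\R).
$$
Thus $F(-x,\tau)=x^{-1-i\tau}\gamma(1+i\tau,x)$, where $\gamma$ is the incomplete gamma function, whose complex zeros were studied by Franklin \cite{Fr} and K\"olbig \cite{Ko}, among others. Call $X\in\Md$ \emph{resonant} if $F(\lambda_1-\lambda_2,\tau)=0$ for two eigenvalues $\lambda_1,\lambda_2$ of $X$ and some real $\tau$. Resonant matrices form a set of Lebesgue measure zero (Remark \ref{r.null}).

\begin{theorem}\label{t.local}
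The following statements hold for sequences in $\Md$.
\begin{enumerate}
\item If $\alpha<\frac12\log2$ and $\Pi_n(1)$ converges, then $M_n$ converges.
\item Let $X$ be nonresonant and let $\alpha_0<\infty$. There is $\varepsilon>0$ such that, if $\alpha\le\alpha_0$, $\limsup\|M_n-X\|\le\varepsilon$ and $\Pi_n(1)$ converges, then $M_n$ converges.
\item Let $X$ be resonant and let $\varepsilon>0$. There is a sequence with $\sup_k\|A_k-X\|\le\varepsilon$ for which $\Pi_n(1)\to e^X$ and $M_n$ diverges.
\end{enumerate}
\end{theorem}

We do not claim that the constant $\frac12\log2$ is optimal.

\begin{remark}
The picture behind the proofs is the following. The partial products of $\Pi_n(1)$ draw a path in the group. As $n$ increases, the path grows at its tip and shrinks everywhere else, and the product converges when these two motions cancel at the tip. In a compact group, cancellation makes the path shorter unless it is a one-parameter subgroup. In a group of exponential growth, an oscillation like $k^{i\tau}$ can deform the path forever without moving its tip.
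\end{remark}

A bound on the norms is needed in Theorem \ref{t.main} even for numbers: if $A_k=(-1)^k\sqrt k$, then $M_n\to0$ while $\Pi_n(1)\to e^{-1/4}$.

\section{Proof of Theorem \ref{t.main}}

For an integrable function $c:[0,1]\to\Md$, let $g_c$ be the solution of $g'=gc$, $g(0)=I_d$. Gronwall's lemma gives $\|g_c(u)^{-1}g_c(v)\|\le\exp\big|\int_u^v\|c\|\big|$. Given two functions $c,\tilde c$, write $g=g_c$, $\tilde g=g_{\tilde c}$ and $\Delta(u)=\int_0^u(c-\tilde c)$. Integrating $(g\tilde g^{-1})'=g\Delta'\tilde g^{-1}$ by parts, we get
\begin{equation}\label{e.parts}
g(v)\tilde g(v)^{-1}-I_d=g(v)\Delta(v)\tilde g(v)^{-1}-\int_0^vg\,(c\Delta-\Delta\tilde c)\,\tilde g^{-1}\,du.
\end{equation}
In particular
\begin{equation}\label{e.cont}
\|g_c-g_{\tilde c}\|_\infty\le C\|\Delta\|_\infty,
\end{equation}
where $C$ depends only on a bound for the $L^1$ norms of $c$ and $\tilde c$.

To a sequence $(A_k)$ we attach the functions $c_n(u)=A_{\lfloor nu\rfloor}$ and $S_n(x)=\int_0^xc_n$ on $[0,\infty)$. They satisfy
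\begin{equation}\label{e.scale}
S_n(1)=M_n,\qquad S_m(x)=\frac nm\,S_n\Big(\frac mn\,x\Big).
\end{equation}
Suppose that the sequence is bounded in mean and that $\|A_n\|=o(n)$. Then $n^{-2}\sum_{k<n}\|A_k\|^2\to0$. Since $g_{tc_n}(1)=e^{tA_0/n}\cdots e^{tA_{n-1}/n}$, replacing the factors one at a time gives
\begin{equation}\label{e.disc}
\Pi_n(t)-g_{tc_n}(1)\longrightarrow0.
\end{equation}

We use three lemmas, whose proofs follow that of the theorem. The first describes the limits of the rescaled sequence. Rescaling of this kind is a known tool for strings and canonical systems, where it goes back to Kasahara; see \cite{ELS}. We write $a_s(u)=a(su)$.

\begin{lemma}\label{l.profile}
Let $(A_k)$ be bounded in mean, with $\Pi_n(1)\to P$. Then $P$ is invertible, $\|A_n\|=o(n)$, and $(S_n)$ is relatively compact for locally uniform convergence. Each limit point is the primitive of a continuous function $a$ on $(0,\infty)$, which we call a \emph{profile}. Let $\mathcal L$ be the compact space of profiles, with the topology of their primitives.
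\begin{enumerate}
\item[(a)] Profiles are uniformly bounded and take values in the closed convex hull of the $A_k$. They satisfy $\int_0^1\|a\|\le\alpha$ and $g_a(1)=P$.
\item[(b)] If $a\in\mathcal L$ and $s>0$, then $a_s\in\mathcal L$ and
\begin{equation}\label{e.deriv}
a(s)=P^{-1}\,\partial_z\big|_{z=1}\,g_{za_s}(1).
\end{equation}
The map $a\mapsto a(s)$ is continuous on $\mathcal L$.
\item[(c)] For $a\in\mathcal L$, the function $b=g_a\,a\,g_a^{-1}$ satisfies
\begin{equation}\label{e.mean}
b(1)=\int_0^1b(u)\,du.
\end{equation}
\end{enumerate}
\end{lemma}

The second lemma handles compact groups, together with a cone that we need in Section \ref{s.app}. Put $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.

\begin{lemma}\label{l.compact}
Let $\mathcal K$ be either the space of real skew-symmetric $d\times d$ matrices, or the cone of $2\times2$ matrices $JH$ with $H$ real, symmetric and positive semidefinite. If a sequence in $\mathcal K$ is bounded in mean and $\Pi_n(1)$ converges, then every profile is constant.
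\end{lemma}

The third is the source of the dichotomy.

\begin{lemma}\label{l.zeros}
If $\re\lambda=0$, then $F(\lambda,\tau)\neq0$ for all real $\tau\ne0$. If $\re\lambda<0$, then $F(r\lambda,\tau)=0$ for some $r>0$ and some real $\tau\neq0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t.main}]
\emph{Part 1.} Suppose first that the means vary slowly. Then $\|A_n\|=o(n)$, and $S_n(u)-uM_n\to0$ uniformly on $[\eta,1]$ for every $\eta>0$. On $[0,\eta]$ both terms are $O(\eta+1/n)$. By \eqref{e.cont} and \eqref{e.disc}, $\Pi_n(t)-\exp(tM_n)\to0$ for all $t$. To obtain the equivalence, it remains to show that $\Pi_n(1)\to P$ forces slow variation. By \eqref{e.scale} and compactness, it is enough to prove that every profile $a$ is constant.

Let $\mathfrak r$ be the solvable radical of $\g$. We first show that $a$ is constant modulo $\mathfrak r$, assuming $\mathfrak r\ne\g$. Let $\sigma(X)$ be the endomorphism of $\g/\mathfrak r$ induced by $\ad X$. The Killing form of $\g/\mathfrak r$ is nondegenerate, and $\tr(\sigma(X)^2)\le0$ because $\g$ is of type R. The form is thus negative definite, and all the $\sigma(X)$ are skew-symmetric in a suitable basis. The product
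$$
e^{\sigma(A_0)/n}\cdots e^{\sigma(A_{n-1})/n}
$$
is induced by conjugation by $g_{c_n}(1)$. It converges, since $g_{c_n}(1)$ tends to the invertible matrix $P$. By \eqref{e.disc}, Lemma \ref{l.compact} applies to the sequence $(\sigma(A_k))$, so its profile $\sigma\circ a$ is constant. As $\ker\sigma=\mathfrak r$, the claim follows.

Next, suppose that $a$ is constant modulo an ideal $\mathfrak i$ of $\g$. We show that it is constant modulo $[\mathfrak i,\mathfrak i]$. Descending the derived series of $\mathfrak r$ will then prove that $a$ is constant. Put $X=a(1)$ and $V=\mathfrak i/[\mathfrak i,\mathfrak i]$. Let $w(s)$ be the class of $a(s)-X$ in $V$, and let $D$ be the endomorphism of $V$ induced by $\ad X$. Fix $s>0$ and write $g=g_{a_s}$. Since $\mathfrak i$ acts trivially on $V$, conjugation by $g(u)$ induces $e^{uD}$ on $V$. Moreover $(gXg^{-1})'=g[a_s-X,X]g^{-1}$. Hence $g(u)a_s(u)g(u)^{-1}-X$ belongs to $\mathfrak i$, and its class is
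$$
e^{uD}w(su)-\int_0^ue^{vD}Dw(sv)\,dv.
$$
Equation \eqref{e.mean}, applied to $a_s$, therefore gives the linear equation
\begin{equation}\label{e.linear}
e^Dw(s)=\int_0^1(I+uD)e^{uD}w(su)\,du\qquad(s>0).
\end{equation}

Consider first a bounded continuous scalar solution $f$ of \eqref{e.linear}, with $D$ replaced by a number $\lambda\in i\R$. The equation says that $\varphi(x)=f(e^x)$ is annihilated by convolution with a finite measure whose Fourier transform is
$$
e^\lambda-\int_0^1(ue^{\lambda u})'\,u^{i\tau}\,du=i\tau F(\lambda,\tau).
$$
By Lemma \ref{l.zeros}, this vanishes only at $\tau=0$. Recall Wiener's theorem \cite[Theorem 9.3]{Ru}: if $k\in L^1(\R)$, $\varphi\in L^\infty(\R)$ and $k*\varphi=0$, then the distribution $\hat\varphi$ is supported in the zero set of $\hat k$. Taking for $k$ the convolution of our measure with a Gaussian, we see that $\hat\varphi$ is supported at $0$. So $\varphi$ is a bounded polynomial, and $f$ is constant.

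Now triangularize $D$ on $V\otimes\C$. Its eigenvalues are in $i\R$, so the last coordinate of $w$ is constant. Constant vectors solve \eqref{e.linear}, so we may subtract one to make that coordinate vanish, and repeat with the preceding coordinate. Thus $w$ is constant, and the equivalence is proved.

The sequence $(M_n)$ is bounded and its increments tend to $0$. Its limit points therefore form a connected subset of $\{X\in\g:e^X=P\}$. The differential of the exponential at $X$ is
$$
Y\longmapsto e^X\int_0^1e^{-u\ad X}Y\,du,
$$
which is injective unless $\ad X$ has an eigenvalue in $2\pi i\Z\setminus\{0\}$. If the eigenspaces of $P=e^X$ are lines, no two eigenvalues of $X$ differ by such a number. The logarithms of $P$ are then isolated, so $M_n$ converges.

\medskip
\emph{Part 2.} Choose $X\in\g$ such that $\ad X$ has an eigenvalue of negative real part. Let $\lambda$ be an eigenvalue of smallest real part, with eigenvector $v\in\g\otimes_\R\C$. Since $2\re\lambda$ is not an eigenvalue, $[v,\bar v]=0$. Taking real parts in $\g\otimes_\R\C$, define $Y(\zeta)=\re(\zeta v)$. This is a nonzero real-linear map from $\C$ to $\g$, its values commute, and $[X,Y(\zeta)]=Y(\lambda\zeta)$. Differentiation shows that, for every integrable $f:[0,1]\to\C$,
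\begin{equation}\label{e.affine}
g_{X+Y(f)}(u)=\exp\Big(Y\Big(\int_0^ue^{\lambda y}f(y)\,dy\Big)\Big)\,e^{uX}.
\end{equation}
By Lemma \ref{l.zeros} we can multiply $X$ by a positive number so that $F(\lambda,\tau)=0$ for some real $\tau\ne0$. Take
\begin{equation}\label{e.example}
A_k=X+Y\big((k+1)^{i\tau}\big).
\end{equation}
For $u>0$ we have $n^{-i\tau}(\lfloor nu\rfloor+1)^{i\tau}\to u^{i\tau}$. By dominated convergence, \eqref{e.disc} and \eqref{e.affine},
$$
\Pi_n(1)=\exp\big(Y(n^{i\tau}F(\lambda,\tau))\big)e^X+o(1)\longrightarrow e^X,
\qquad
M_n=X+Y\Big(\frac{n^{i\tau}}{1+i\tau}\Big)+o(1).
$$
Formula \eqref{e.affine} with $f$ constant gives
$$
\exp(M_n)=\exp\big(Y(\zeta_0n^{i\tau})\big)e^X+o(1),\qquad \zeta_0=\frac{e^\lambda-1}{\lambda(1+i\tau)}\ne0.
$$
The numbers $n^{i\tau}$ accumulate on the whole unit circle. The map $\theta\mapsto\exp Y(\zeta_0e^{i\theta})$ is not constant, because its logarithmic derivative is $Y(i\zeta_0e^{i\theta})$. Hence $\exp(M_n)$ diverges.

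\medskip
\emph{Part 3.} If $\g$ is nilpotent, it is of type R and the restriction of $\exp$ to $\g$ is an immersion. The last paragraph of Part 1 then shows that $M_n$ converges. If $\g$ is not of type R, Part 2 gives a counterexample.

Suppose finally that $\g$ is of type R and not nilpotent. By Engel's theorem and rescaling, some $\ad X$ has the eigenvalue $2\pi i$. The real part $W\in\g$ of an eigenvector commutes with $e^X$ but not with $X$. Put
$$
\phi_k=\sin\log\log(k+3),\qquad A_k=e^{\phi_kW}Xe^{-\phi_kW}\in\g.
$$
This sequence is bounded and divergent, and $e^{A_k}=e^X$ for all $k$. Since $\phi_{\lfloor nu\rfloor}-\phi_n\to0$ for $u>0$, we have $\int_0^1\|c_n-A_n\|\to0$. So $M_n=A_n+o(1)$ diverges, while $\Pi_n(1)\to e^X$ by \eqref{e.cont} and \eqref{e.disc}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l.profile}]
Let $\beta\ge1$ be an integer bounding all the means $\frac1n\sum_{k<n}\|A_k\|$, and put $q=4d\beta$. The moduli of the eigenvalues of $A_0,\dots,A_{2n-1}$, counted with multiplicity, have sum at most $qn/2$. So at most $q$ of them exceed $n/2$. If $n>2q$, some integer $m\in[n,2n]$ is at distance at least $n/(4q)$ from each of these large moduli. Then $|1+\lambda/m|\ge1/(8q)$ for the large eigenvalues $\lambda$, and $|1+\lambda/m|\ge e^{-2|\lambda|/n}$ for the others. Therefore
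$$
|\det\Pi_m(1)|\ge(8q)^{-q}e^{-q}
$$
for infinitely many $m$, and $P$ is invertible.

For $n$ large and $n\le m\le2n$, put
$$
Q_{n,m}=\Big(I_d+\frac{A_n}n\Big)\cdots\Big(I_d+\frac{A_{m-1}}n\Big)=\Pi_n(1)^{-1}\,\Pi_m\Big(\frac mn\Big).
$$
Since $\|\Pi_m(z)\|\le e^{\beta|z|}$ on $\C$, the polynomials $\Pi_m$ are uniformly Lipschitz on $[1,2]$. Hence $\|Q_{n,m}-I_d\|\le K\frac{m-n}n+\varepsilon_n$, with $K$ constant and $\varepsilon_n\to0$. The identity $Q_{n,m}-I_d=\frac1n\sum_{k=n}^{m-1}Q_{n,k}A_k$ now yields
$$
\Big\|\frac1n\sum_{k=n}^{m-1}A_k\Big\|\le(1+2\beta)\Big(K\frac{m-n}n+\varepsilon_n\Big).
$$
Taking $m=n+1$ shows that $\|A_n\|=o(n)$. With $K'=(1+2\beta)K$, we also obtain
$$
\|S_n(y)-S_n(x)\|\le K'|y-x|+o(1)
$$
uniformly on compact subsets of $(0,\infty)$. Near $0$ we have $\|S_n(x)\|\le\beta(x+1/n)$. By the Arzel\`a--Ascoli theorem, $(S_n)$ is relatively compact, and each limit point $S$ is $K'$-Lipschitz. Write $S(x)=\int_0^xa$, where for now $a$ is defined almost everywhere.

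The difference quotients of $S$ lie in the closed convex hull of the $A_k$, and its variation on $[0,1]$ is at most $\alpha$. By \eqref{e.cont} and \eqref{e.disc}, $g_a(1)=P$. This gives (a). If $S_{n_j}\to S$ and $m_j/n_j\to s>0$, then by \eqref{e.scale} $S_{m_j}$ tends to the primitive of $a_s$. In particular $g_{a_s}(1)=P$ for every $s>0$.

Let $G(x,z)$ solve $\partial_xG=zGa(x)$, $G(0,z)=I_d$. It is jointly continuous and entire in $z$, so $\partial_zG$ is jointly continuous. We have $g_{za_s}(1)=G(s,z/s)$, so $G(s,1/s)=P$ for all $s$. Differentiating at a Lebesgue point $s$ of $a$ gives
$$
Pa(s)=s^{-1}(\partial_zG)(s,1/s),
$$
which is \eqref{e.deriv}. The right-hand side is continuous in $s$. So $a$ has a continuous version, for which \eqref{e.deriv} holds everywhere. By \eqref{e.cont} and Cauchy's formula, the right-hand side of \eqref{e.deriv} depends continuously on $a\in\mathcal L$. Finally, variation of constants gives $\partial_z|_{z=1}g_{za}(1)=\big(\int_0^1b\big)P$, so \eqref{e.deriv} at $s=1$ is \eqref{e.mean}.
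\end{proof}

\begin{proof}[Proof of Lemma \ref{l.compact}]
On $\mathcal K$ put $N(X)=\sqrt{-\tr(X^2)}$ in the first case, and $N(X)=-\sqrt{\det X}$ in the second. Both $\mathcal K$ and $N$ are invariant under conjugation by $SO(d)$, respectively $SL_2(\R)$. For bounded continuous $b:(0,1]\to\mathcal K$ we have
\begin{equation}\label{e.triangle}
N\Big(\int_0^1b\Big)\le\int_0^1N(b),
\end{equation}
and equality forces the values of $b$ to lie on one half-line from the origin. In the first case this is the Euclidean triangle inequality. In the second, write $b=JH$. If $\int H$ is invertible, a conjugation of $b$ makes $\int H$ scalar, and we use $\sqrt{\det H}\le\frac12\tr H$, with equality only for scalar $H$. If $\int H$ is singular, the $H(u)$ have a common null vector, so they lie on one half-line and both sides vanish.

The function $\ell(a)=\int_0^1N(a)$ is continuous on $\mathcal L$ by dominated convergence. Applying \eqref{e.mean} and \eqref{e.triangle} to $a_s$, we get
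$$
s\frac d{ds}\ell(a_s)=N(a(s))-\ell(a_s)\le0.
$$
Suppose that $\ell(a_2)=\ell(a)$. Then equality holds at $s=1$, so the values of $b=g_a'g_a^{-1}$ lie on one half-line. They commute with $g_a$, and therefore $a=b$ on $(0,1]$. For $s\le1$, equation \eqref{e.mean} for $a_s$ now reads $a(s)=\frac1s\int_0^sa$. We have shown that
\begin{equation}\label{e.strict}
\ell(a_2)=\ell(a)\quad\Longrightarrow\quad a\text{ is constant on }(0,1].
\end{equation}
In this case $\ell(a)$ belongs to $E=\{N(X):X\in\mathcal K,\ e^X=P\}$. This set is countable, since $N(X)$ depends only on the eigenvalues of $X$.

We claim that $\ell$ is constant on $\mathcal L$. The argument is the usual one for Lyapunov functions on limit sets; compare \cite[Section 6]{Be}. If the claim fails, choose $\kappa\notin E$ with $\min\ell<\kappa<\max\ell$. By \eqref{e.strict}, $\ell(a)\le\kappa$ implies $\ell(a_2)<\kappa$. Identify profiles with their primitives, extend $\ell$ continuously to the compact metric space $\mathcal L\cup\{S_n:n\ge1\}$, and put $\ell_n=\ell(S_n)$. For all large $n$,
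$$
\ell_n\le\kappa\quad\Longrightarrow\quad\ell_{2n}\le\kappa\ \text{ and }\ \ell_{2n+1}\le\kappa.
$$
Indeed, infinitely many exceptions would give, by compactness and \eqref{e.scale}, a profile with $\ell(a)\le\kappa\le\ell(a_2)$. Now let $S_{n_j}$ tend to a minimizer $a$ of $\ell$. Since $\ell(a_s)<\kappa$ for $1\le s\le2$, the same compactness argument gives $\ell_m\le\kappa$ for all $m\in[n_j,2n_j]$ when $j$ is large. By induction, $\ell_m\le\kappa$ for all large $m$. This contradicts $\kappa<\max\ell$.

So $\ell$ is constant. Applying \eqref{e.strict} to every $a_s$ shows that each profile is constant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l.zeros}]
Let $\lambda=i\omega$ with $\omega$ real, and let $\tau\neq0$. Put $\theta(u)=\omega u+\tau\log u$ and $z(u)=\int_0^ue^{i\theta}$, so that $F(\lambda,\tau)=z(1)$. The plane curve $z$ has strictly monotone curvature $\theta'$, and we show that it cannot close up, as in the Tait--Kneser theorem. The function
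$$
R=\im(\bar ze^{i\theta})-\tfrac12\theta'|z|^2
$$
tends to $0$ at $0$, because $|z(u)|\le u$. Its derivative is $-\frac12\theta''|z|^2=\tau|z|^2/(2u^2)$. Hence $R(1)\ne0$, and so $z(1)\ne0$.

Now let $\re\lambda<0$. Since $\overline{F(\lambda,\tau)}=F(\bar\lambda,-\tau)$, we may assume that $\lambda=-e^{i\theta}$ for a constant $\theta\in(-\frac\pi2,0]$. Let $\xi=\rho e^{i\theta}$ with $1\le\rho\le\rho_1=\pi/\cos\theta$, and let $\tau>0$. Writing $\int_0^1=\int_0^\infty-\int_1^\infty$, we find
$$
F(-\tau\xi,\tau)=\Gamma(1+i\tau)(\tau\xi)^{-1-i\tau}-\frac{e^{-\tau\xi}}\tau\int_0^\infty e^{-\xi y}\Big(1+\frac y\tau\Big)^{i\tau}dy.
$$
As $\tau\to\infty$, the last integral tends uniformly in $\rho$ to $1/(\xi-i)$, which has positive real part. By Stirling's formula, for large $\tau$ the quotient of the first term by the second is $e^{\Lambda(\rho,\tau)}$, where $\Lambda$ is continuous and, uniformly in $\rho$,
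$$
\Lambda(\rho,\tau)=\tau\Big(\rho\cos\theta+\theta-\frac\pi2\Big)+i\tau\big(\rho\sin\theta-\log\rho-1\big)+O(\log\tau).
$$
Choose $\tau_0$ so large that $\re\Lambda(1,\tau)<0<\re\Lambda(\rho_1,\tau)$ for $\tau\ge\tau_0$. Choose an integer $k$ with $\im\Lambda(\rho,\tau_0)>-2\pi k$ for all $\rho$. Since $\rho\sin\theta-\log\rho-1\le-1$, there is $\tau_1>\tau_0$ with $\im\Lambda(\rho,\tau_1)<-2\pi k$ for all $\rho$. By the Poincar\'e--Miranda theorem, $\Lambda=-2\pi ik$ at some point of $[1,\rho_1]\times[\tau_0,\tau_1]$. At that point $F(\rho\tau\lambda,\tau)=0$.
\end{proof}

\section{Proof of Theorem \ref{t.local}}

\begin{proof}
For Parts 1 and 2, suppose that $\Pi_n(1)\to P$. It suffices to show that there is only one profile, for then $M_n=S_n(1)$ converges. Let $a,\tilde a$ be profiles, and put
$$
\mu(s)=\frac1s\int_0^s(a-\tilde a),\qquad\delta=\sup_{s>0}\|\mu(s)\|<\infty.
$$
We must show that $\delta=0$. Apply \eqref{e.parts} with $c=a_s$, $\tilde c=\tilde a_s$ and $v=1$. Here $\Delta(u)=u\mu(su)$ and $g(1)=\tilde g(1)=P$, so
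\begin{equation}\label{e.two}
\mu(s)=\int_0^1P^{-1}g(u)\big(a(su)\mu(su)-\mu(su)\tilde a(su)\big)\tilde g(u)^{-1}P\;u\,du.
\end{equation}

\emph{Part 1.} With $h=\|a_s\|+\|\tilde a_s\|$, equation \eqref{e.two} gives
$$
\|\mu(s)\|\le\delta\int_0^1h(u)\exp\Big(\int_u^1h\Big)du\le\delta\,(e^{2\alpha}-1).
$$
Since $e^{2\alpha}<2$, we get $\delta=0$.

\medskip
\emph{Part 2.} We take $\varepsilon\le1$, and all constants below depend only on $X$ and $\alpha_0$. Every mean $\frac1s\int_0^sa$ is a limit point of $(M_n)$, so it is within $\varepsilon$ of $X$. By \eqref{e.cont},
$$
g_{za_s}(u)=e^{uzX}+O(\varepsilon)\qquad(|z|\le2,\ 0\le u\le1,\ s>0),
$$
and the same estimate holds for the inverses. By \eqref{e.deriv} and Cauchy's formula, $a(s)=X+O(\varepsilon)$. The same is true of $\tilde a$. With $D=\ad X$ acting on $\Md$, equation \eqref{e.two} becomes
$$
\mu(s)-\int_0^1ue^{(u-1)D}D\mu(su)\,du=O(\varepsilon\delta).
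$$
In the variable $\log s$, the operator on the left is the identity minus convolution with an integrable matrix kernel. The determinant of its Fourier transform is the product, over the eigenvalues $\lambda$ of $D$, of
$$
1-\int_0^1\lambda e^{\lambda(u-1)}u^{1+i\tau}\,du=(1+i\tau)e^{-\lambda}F(\lambda,\tau).
$$
These $\lambda$ are the differences of eigenvalues of $X$, so the determinant has no real zero. Wiener's lemma states that if $k\in L^1(\R)$ and $1+\hat k$ has no real zero, then $1/(1+\hat k)=1+\hat k_1$ with $k_1\in L^1(\R)$. Together with Cramer's rule, it shows that our operator has a bounded inverse on $L^\infty$. Thus $\delta\le C\varepsilon\delta$, and $\delta=0$ as soon as $\varepsilon<1/C$.

\medskip
\emph{Part 3.} Choose $\lambda$, $\tau$ and a matrix $v$ of norm $\varepsilon$ with $[X,v]=\lambda v$ and $F(\lambda,\tau)=0$. Formula \eqref{e.affine} holds with $Y(\zeta)=\zeta v$. If $\tau\ne0$, take the sequence \eqref{e.example}; the computation made there gives $\Pi_n(1)\to e^X$ and $M_n=X+n^{i\tau}v/(1+i\tau)+o(1)$. If $\tau=0$, take $A_k=X+\phi_kv$ with $\phi_k=\sin\log\log(k+3)$. Then $M_n=X+\phi_nv+o(1)$ diverges, while
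$$
\Pi_n(1)=\exp\big(\phi_nF(\lambda,0)v\big)e^X+o(1)\longrightarrow e^X.
$$
\end{proof}

\begin{remark}\label{r.null}
The function $F$ is holomorphic for $\im\tau<1$, and $F(0,\tau)\ne0$. So each zero of $F(\cdot,\tau)$ is a simple zero of some $\partial_\lambda^jF(\cdot,\tau)$. By the implicit function theorem, the zeros $\lambda$ with $\tau$ real are covered by countably many smooth curves. Hence the resonant matrices meet each complex line through $0$ in a set of area zero, and they form a null set.
\end{remark}

\section{Applications to walks and transfer matrices}\label{s.app}

The group $SL_2(\R)$ has exponential growth, so the converse fails for general sequences in its Lie algebra. It holds nevertheless for two natural families. The first is the walk on horocycles of \cite{EH}, now driven by an arbitrary sequence of digits.

\begin{cor}\label{c.walk}
Let $U_1=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $U_2=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$. Fix $x\in\{1,2\}^\N$ and a real number $t\neq0$. The product
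$$
\Big(I_2+\frac tnU_{x_0}\Big)\cdots\Big(I_2+\frac tnU_{x_{n-1}}\Big)
$$
converges if and only if the digit $1$ has an asymptotic frequency in $x$.
\end{cor}

\begin{proof}
Sufficiency is the theorem of Emme and Hubert. Suppose that the product tends to $P$. Conjugating by $\mathrm{diag}(1,-1)$, we may assume that $t>0$. Apply Lemma \ref{l.profile} to $A_k=tU_{x_k}$. Each profile has the form $a=t(pU_1+qU_2)$, where $p$ is continuous with values in $[0,1]$ and $q=1-p$. The first row $(f,h)$ of $g_a$ satisfies
$$
f'=tqh,\qquad h'=tpf,\qquad f(0)=1,\quad h(0)=0.
$$
So $f$ and $h$ are nonnegative and nondecreasing, and $w(u)=u\,(f(u)^2+h(u)^2)$ has $w'\ge1$. Since $p(f^2)'=q(h^2)'$, the upper right entry of $b=g_aag_a^{-1}$ is
$$
t\,(pf^2-qh^2)=t\,\big(pw'-(uh^2)'\big).
$$
This entry of \eqref{e.mean} therefore reads
$$
p(1)\int_0^1w'(u)\,du=\int_0^1p(u)\,w'(u)\,du.
$$
Choose a profile for which $p(1)$ takes its largest value $p^+$. Since $\mathcal L$ is stable under rescaling, $p\le p^+$ everywhere. The last identity then forces $p=p^+$ on $(0,1]$. Hence $P=\exp\big(t(p^+U_1+(1-p^+)U_2)\big)$, which gives
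$$
p^+=\frac{P_{12}}{P_{12}+P_{21}}.
$$
The same argument gives the same value for the smallest value of $p(1)$. So there is only one profile, and $M_n$ converges.
\end{proof}

The second family consists of canonical systems. Let $H$ be a measurable function on $[0,\infty)$ whose values are real symmetric positive semidefinite $2\times2$ matrices of trace $1$. Its transfer matrix solves $\partial_xT(x,z)=zJH(x)T(x,z)$, $T(0,z)=I_2$. By \cite[Theorem 1.8]{ELS}, three properties are equivalent: $\frac1L\int_0^LH$ converges as $L\to\infty$; the Weyl function has a normal limit at $0$ in the Riemann sphere; and $T(L,z/L)$ converges locally uniformly in $z\in\C$. One real value of $z$ is enough, unless the limit is scalar.

\begin{cor}\label{c.canonical}
If, for one real $t$, the matrices $T(n,t/n)$ converge to a limit other than $\pm I_2$, then $\frac1L\int_0^LH$ converges. Hence all three properties above hold.
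\end{cor}

\begin{proof}
We have $T(n,t/n)^{-1}=g_c(1)$ with $c(u)=-tJH(nu)$. Put $A_k=-tJ\int_k^{k+1}H$. The primitives of $c$ and $c_n$ differ by $O(1/n)$. By \eqref{e.cont} and \eqref{e.disc}, $\Pi_n(1)$ tends to some $P\in SL_2(\R)\setminus\{\pm I_2\}$. The $A_k$ lie in the cone of Lemma \ref{l.compact}, after conjugation by $\mathrm{diag}(1,-1)$ if $t>0$. So all profiles are constant, the means vary slowly and $\exp(M_n)\to P$. The eigenspaces of $P$ are lines, and $M_n$ converges as at the end of Part 1 of the proof of Theorem \ref{t.main}.
\end{proof}

The limits $\pm I_2$ must be excluded. Take a nonscalar $H_0$ of trace $1$ with $t\sqrt{\det H_0}\in\pi\Z\setminus\{0\}$, and let $H=e^{\phi_kJ}H_0e^{-\phi_kJ}$ on $[k,k+1)$. The argument of Part 3 of that proof gives $T(n,t/n)\to\pm I_2$ with divergent means.

\begin{remark}
Corollary \ref{c.walk} is false for some other pairs of nonnegative matrices. By Lemma \ref{l.zeros}, there are $r>0$ and $\tau\ne0$ with $F(-r,\tau)=0$. Let
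$$
B_1=\begin{pmatrix}0&1\\0&r\end{pmatrix},\qquad B_2=\begin{pmatrix}0&0\\0&r\end{pmatrix}.
$$
Choose $x$ so that the number of digits $1$ among its first $n$ terms is the integer part of $\frac12\int_0^n(1+\cos(\tau\log y))\,dy$. Then $x$ has no digit frequencies. Yet \eqref{e.cont}, \eqref{e.disc} and \eqref{e.affine}, with $X=B_2$ and $Y(\zeta)=\zeta U_1$, give
$$
\Big(I_2+\frac1nB_{x_0}\Big)\cdots\Big(I_2+\frac1nB_{x_{n-1}}\Big)\longrightarrow\exp\Big(\frac{B_1+B_2}2\Big),
$$
which is also the almost sure limit for fair coin tosses.

Geometrically, convergence in Corollary \ref{c.walk} concerns both the position and the direction of the walker in the hyperbolic disc. We do not know whether convergence of the position alone, at an arbitrary $t\ne0$, forces the frequencies to exist.
\end{remark}

\end{document}
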